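\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rge}{\mathbb{R}_{\ge 0}}

\begin{document}

\title{A Short Hardness Proof for Two-Stage Robust Selection with Continuous Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage robust selection, some items are bought at known costs, and the selection is completed after an adversary has fixed the remaining costs. Goerigk, Henke, and Wulf recently proved that this problem is NP-hard under continuous budgeted uncertainty, by a parametric analysis of a dual linear program. We give an elementary proof, in which one direction is an averaging inequality and the other evaluates one explicit scenario. It shows that the problem is hard even if the budget is one, all lower cost bounds are zero, and all items but one must be selected. The argument extends to every fixed positive budget, a case that had been left open, and to the two-stage assignment and spanning tree problems.
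\end{abstract}

\section{Introduction}

The \emph{selection problem} asks for $p$ items of minimum total cost from the set $[n]=\{1,\dots,n\}$. Since it is solved by sorting, it is a common test case for how much difficulty is added by uncertain costs; see the book~\cite{GH24}. In its two-stage robust version, we first buy at most $p$ items at known costs $C\in\Rge^n$. An adversary then picks a scenario $c$ from an uncertainty set $U\subseteq\Rge^n$, and we buy the missing items at costs $c$. With
\[
X'=\Big\{x\in\{0,1\}^n:\sum_{i=1}^n x_i\le p\Big\},\qquad
Y(x)=\Big\{y\in\{0,1\}^n: x+y\le\mathbf 1,\ \sum_{i=1}^n(x_i+y_i)=p\Big\},
\]
the problem reads
\begin{equation}\tag{TwoStage}\label{eq:twostage}
\min_{x\in X'}\Big(\sum_{i=1}^n C_ix_i+\max_{c\in U}\min_{y\in Y(x)}\sum_{i=1}^n c_iy_i\Big).
\end{equation}

Budgeted uncertainty goes back to Bertsimas and Sim~\cite{BS03}. Given lower bounds $\underline c\in\Rge^n$, deviations $d\in\Rge^n$, and a budget $\Gamma\ge0$, the \emph{continuous budgeted uncertainty set} is
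\[
U^C=\Big\{(\underline c_i+d_i\delta_i)_{i\in[n]}:\delta\in[0,1]^n,\ \sum_{i=1}^n\delta_i\le\Gamma\Big\}.
\]
Following~\cite{GHW26}, we call \eqref{eq:twostage} with $U=U^C$ the problem (2S-C).

Two-stage selection is NP-hard for two explicitly given scenarios~\cite{KZ17}, for general polyhedral sets~\cite{GKZ22}, and for the discrete budgeted set, in which $\delta$ is binary~\cite{GLW22}. It is solvable in polynomial time if the budget bounds the absolute increase $\sum_i d_i\delta_i$ instead of $\sum_i\delta_i$~\cite{CGKZ18}. The complexity of (2S-C), part of open problem~7 in~\cite{GH24}, was settled by Goerigk, Henke, and Wulf, whose main result is that (2S-C) is NP-hard~\cite[Theorem~8]{GHW26}. Theirs is the only earlier proof known to us. It dualizes twice to obtain a mixed-integer program, and rewrites the continuous part as a knapsack problem depending on a dual variable~$\pi$. It then locates the optimal $\pi$ by convexity and by estimating one-sided slopes. This is done for two classes of first-stage solutions, whose values are separated with the help of a large constant.

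In this paper, we prove the same theorem directly from \eqref{eq:twostage}. The only outside result we need is the NP-hardness of the partition problem, and no linear programming is involved. Our instances are also more restricted; see Table~\ref{tab:overview}. In particular, they settle the case $\Gamma=1$, which is left open in~\cite[Section~7]{GHW26}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Budget $\Gamma$ & Unselected items $n-p$ & Lower bounds $\underline c$\\
\midrule
\cite[Theorem~8]{GHW26} & unbounded & unbounded & encode knapsack values\\
Theorem~\ref{thm:main} & $1$ & $1$ & all zero\\
Corollary~\ref{cor:budget} & any fixed value $>0$ & $1$ & all zero\\
\bottomrule
\end{tabular}
\caption{Instances on which (2S-C) is shown to be NP-hard.}\label{tab:overview}
\end{table}

We keep two ingredients of the construction in~\cite{GHW26}. A number $a_i$ is encoded by a first-stage cost proportional to $a_i$ and a deviation proportional to $1/(1-a_i)$, and there are extra items that are too expensive for the first stage. The idea of letting the adversary punish a subset sum in one way if it is too large, and in another if it is too small, is familiar from reductions for discrete uncertainty~\cite{KZ17,GLW22}. What is new is the choice $p=n-1$, $\Gamma=1$, $\underline c=0$, which makes the second stage explicit, together with a scaling of the deviations under which both punishments follow from the same formula.

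Section~\ref{sec:reformulation} rewrites the problem for this choice of parameters, and Section~\ref{sec:hardness} proves the theorem. Section~\ref{sec:variants}, which is not needed for that proof, treats other budgets and recovers the two further hardness results that~\cite{GHW26} derive from their reduction. Section~\ref{sec:conclusions} concludes.

\section{Reformulation as a Subset Problem}\label{sec:reformulation}

For a vector $z$ and a set $S$ of indices, write $z(S):=\sum_{i\in S}z_i$. Let $p=n-1$. We describe a first-stage solution by the set $R$ of items that it does \emph{not} buy, which can be any nonempty subset of $[n]$. The second stage must buy all but one of the items in $R$, so it omits a most expensive one. Hence, \eqref{eq:twostage} asks to minimize
\begin{equation}\label{eq:F}
F(R):=C([n]\setminus R)+\max_{c\in U}\Big(c(R)-\max_{i\in R}c_i\Big)
\qquad\text{over }\emptyset\ne R\subseteq[n].
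\end{equation}
If $\Gamma=1$, the bounds $\delta_i\le1$ are redundant. If also $\underline c=0$ and all $d_i$ are positive, we thus have
\begin{equation}\label{eq:simplex}
U^C=\Big\{c\in\Rge^n:\sum_{i=1}^n c_i/d_i\le1\Big\}.
\end{equation}

\section{Selection with Unit Budget}\label{sec:hardness}

\begin{theorem}\label{thm:main}
Two-stage selection with continuous budgeted uncertainty is NP-hard, even if $\Gamma=1$, $p=n-1$, and $\underline c=0$.
\end{theorem}

We reduce from the NP-hard partition problem~\cite{Kar72}: decide whether $m$ given positive integers can be split into two parts of equal sum. Dividing by half of the total, we obtain positive rationals $a_1,\dots,a_m$ with $a([m])=2$, and we ask for a set $I\subseteq[m]$ with $a(I)=1$. If some $a_i\ge1$, the answer is yes exactly if this $a_i$ equals $1$. So we assume $0<a_i<1$ for all $i\in[m]$.

Let $n:=2m+1$. We call the $m+1$ items in $D:=\{m+1,\dots,n\}$ \emph{dummies}, and put $a_i:=0$ for $i\in D$. The instance of (2S-C) has $p:=n-1$, $\Gamma:=1$, and, for $i\in[n]$,
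\[
\underline c_i:=0,\qquad d_i:=\frac{m}{1-a_i},\qquad
C_i:=\begin{cases}a_i&\text{if }i\in[m],\\ m+2&\text{if }i\in D.\end{cases}
\]
By \eqref{eq:simplex}, its uncertainty set is
\begin{equation}\label{eq:U}
U=\Big\{c\in\Rge^n:\sum_{i=1}^n(1-a_i)c_i\le m\Big\}.
\end{equation}
Call $R$ \emph{balanced} if $R=I\cup D$ for some $I\subseteq[m]$ with $a(I)=1$. We will show that $F(R)\le m+1$ holds exactly for the balanced sets.

\begin{example}
The integers $2,3,4,5$, which are the item sizes in~\cite[Example~9]{GHW26}, give $m=4$ and the following costs.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$i$ & $1$ & $2$ & $3$ & $4$ & $5,\dots,9$\\
\midrule
$C_i$ & $2/7$ & $3/7$ & $4/7$ & $5/7$ & $6$\\
$d_i$ & $28/5$ & $7$ & $28/3$ & $14$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
The set $\{1,4\}\cup D$ is balanced. For $\{3,4\}\cup D$, the sum is too large. The adversary can raise items $3$ and $4$ to cost $28/5$, for a total of $5/7+28/5>5$. For $\{1,2\}\cup D$, the sum is too small. Now the adversary can raise all seven remaining items to cost $7/11$, for a total of $9/7+42/11>5$.
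\end{example}

\begin{lemma}\label{lem:balanced}
If $R$ is balanced, then $F(R)\le m+1$.
\end{lemma}

\begin{proof}
The first-stage cost is $2-1=1$. Since $a(R)=1$, and a maximum is at least a weighted average, every $c\in U$ satisfies
\[
c(R)-\max_{i\in R}c_i\ \le\ c(R)-\sum_{i\in R}a_ic_i\ =\ \sum_{i\in R}(1-a_i)c_i\ \le\ m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unbalanced}
If $R\neq\emptyset$ is not balanced, then $F(R)>m+1$.
\end{lemma}

\begin{proof}
If a dummy is bought in the first stage, then $F(R)\ge m+2$. Otherwise, $R=I\cup D$ with $I\subseteq[m]$ and $a(I)=1+t$ for some $t\ne0$, and the first-stage cost is $1-t$. Define
\[
Q:=\begin{cases}I&\text{if }t>0,\\ I\cup D&\text{if }t<0,\end{cases}
\qquad\qquad
W:=\sum_{i\in Q}(1-a_i)=|Q|-1-t.
\]
If $t>0$, then $0<W<|I|\le m$. If $t<0$, then $W\ge|D|>m$. In both cases, $W>0$ and $t(m-W)>0$.

Let $c_i:=m/W$ for $i\in Q$, and $c_i:=0$ otherwise. By \eqref{eq:U}, this scenario lies in $U$. Using $|Q|-1=W+t$, we obtain
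\[
F(R)\ \ge\ 1-t+(|Q|-1)\frac mW\ =\ m+1+\frac{t(m-W)}{W}\ >\ m+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance can be constructed in polynomial time. By Lemmas~\ref{lem:balanced} and~\ref{lem:unbalanced}, its optimal value is at most $m+1$ if and only if a balanced set exists, that is, if and only if the partition instance has a solution.
\end{proof}

\section{Other Budgets and Related Problems}\label{sec:variants}

We first show that the value of the budget does not matter.

\begin{corollary}\label{cor:budget}
For every fixed rational $\Gamma>0$, the problem (2S-C) is NP-hard, even if $p=n-1$ and $\underline c=0$.
\end{corollary}

\begin{proof}
Let $L:=\lceil\Gamma\rceil+1$. To a partition instance with total sum $\sigma$, append $2L$ copies of $\sigma$. This preserves the answer, because an uneven split of the copies creates a difference of at least $2\sigma$, which the original numbers cannot offset. After normalization, the enlarged instance has $m>\Gamma$ numbers, each satisfying $a_i\le 2/(2L+1)<1/L$.

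Apply the construction of Section~\ref{sec:hardness} with budget $\Gamma$ and $d_i:=m/(\Gamma(1-a_i))$. The uncertainty set now consists of the vectors $c$ in \eqref{eq:U} with $c\le d$. As it has only shrunk, Lemma~\ref{lem:balanced} remains true. The scenario in Lemma~\ref{lem:unbalanced} is still available if $W\ge\Gamma$, since then $m/W\le m/\Gamma\le d_i$. For $t<0$, we have $W>m>\Gamma$. For $t>0$, the inequality $a(I)>1$ forces $|I|\ge L+1$, so $W=|I|-a(I)\ge L-1\ge\Gamma$. Thus, Lemma~\ref{lem:unbalanced} remains true as well.
\end{proof}

The analysis in~\cite{GHW26} is based on the following formulation of (2S-C):
\begin{equation}\tag{MIP}\label{eq:mip}
\begin{aligned}
\min\ &\sum_{i=1}^n(C_ix_i+\underline c_iy_i+\rho_i)+\Gamma\pi\\
\text{s.t. }&\sum_{i=1}^n(x_i+y_i)=p,\\
&x_i+y_i\le1,\quad \pi+\rho_i\ge d_iy_i\qquad\forall i\in[n],\\
&x\in\{0,1\}^n,\ y\in[0,1]^n,\ \pi\in\Rge,\ \rho\in\Rge^n.
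\end{aligned}
\end{equation}
It stays hard when the value of $\pi$ is prescribed~\cite[Theorem~12]{GHW26}. Our instances show this too.

\begin{corollary}
Solving \eqref{eq:mip} with a prescribed value of $\pi$ is NP-hard, even if $\Gamma=1$, $p=n-1$, and $\underline c=0$.
\end{corollary}

\begin{proof}
Take the instance of Section~\ref{sec:hardness} and $\pi:=m$. If $R$ is balanced, set $(x_i,y_i):=(0,1-a_i)$ for $i\in R$, $(x_i,y_i):=(1,0)$ otherwise, and $\rho:=0$. This is feasible and has value $m+1$.

Conversely, consider any feasible solution and let $R:=\{i:x_i=0\}$. Then $\sum_{i\in R}(1-y_i)=1$. Averaging as in Lemma~\ref{lem:balanced}, we get, for every scenario $c=(d_i\delta_i)_{i\in[n]}$,
\[
c(R)-\max_{i\in R}c_i\le\sum_{i\in R}\delta_id_iy_i\le\sum_{i\in R}\delta_i(\pi+\rho_i)\le\pi+\rho([n]).
\]
So the solution has value at least $F(R)$. If this value is at most $m+1$, then $R$ is balanced by Lemma~\ref{lem:unbalanced}.
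\end{proof}

In the two-stage spanning tree and assignment problems, the items are the edges of a graph. The two stages together must buy a spanning tree or a perfect matching of a bipartite graph, respectively. For the latter, we use the graph from~\cite[Corollary~14]{GHW26} with $p=n-1$.

\begin{corollary}
Under continuous budgeted uncertainty with any fixed rational $\Gamma>0$, the two-stage assignment problem is NP-hard, and so is the two-stage spanning tree problem on a cycle.
\end{corollary}

\begin{proof}
Start from an instance of Corollary~\ref{cor:budget}. The spanning trees of a cycle with $n$ edges are exactly the sets of $n-1$ edges, which proves the second claim.

For the first, take vertices $v_0,\dots,v_n$ and $w_0,\dots,w_n$. For each $i\in[n]$, add an edge $v_iw_i$ with the cost data of item $i$, and edges $v_0w_i$ and $v_iw_0$ that cost zero in both stages and all scenarios. The perfect matchings are the sets $\{v_0w_j,v_jw_0\}\cup\{v_iw_i:i\in[n]\setminus\{j\}\}$ for $j\in[n]$. They correspond to the selections of $n-1$ items. Postponing the edges at $v_0$ and $w_0$ to the second stage never increases the cost, so both instances have the same optimal value.
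\end{proof}

\section{Conclusions}\label{sec:conclusions}

Two-stage selection with continuous budgeted uncertainty is already NP-hard when the uncertainty set is a simplex and the second stage only discards one item. In this case, hardness follows from one averaging inequality and one explicit scenario. Like the reduction in~\cite{GHW26}, ours starts from a weakly NP-hard problem, so it does not answer the question raised there of whether (2S-C) has a pseudopolynomial algorithm.

\end{document}
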